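# Time–Space Tradeoffs for Ranking the Top Players of a Tournament Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a round-robin tournament on $n$ players, the outcome of a match is learned by an arc lookup. Beretta, Nardini, Trani and Venturini showed that $O(\ell n)$ lookups and linear space suffice to retrieve the top $k$ players if each of them loses at most $\ell$ matches. We study the cost of using less space when the players must be printed in ranked order on a write-only stream. For $k\le \ell\le n$ and a memory of $S$ bits, let $\Psi=\sqrt{\ell\ln(1+k^2/(\ell S^2))}$. We prove that every randomized algorithm with $S\ge\log n$ needs $\Omega(\ell n(1+\Psi))$ lookups in the worst case. For $S\ge C\log^3 n$, where $C$ is a constant, we give a deterministic algorithm making $O(\ell n(\Psi+\log^4 n))$ lookups. In particular, ranking all players takes $\Theta\big(n^{5/2}\sqrt{\ln(1+n/S^2)}\big)$ lookups for $C\log^3n\le S\le n/\log^4 n$. If lookups return winning probabilities instead of binary outcomes, the cost in the same range is $\Theta(n^3/S)$.

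**Index Terms:** Tournament Graph, Copeland Ranking, Top-$k$ Retrieval, Time–Space Tradeoff.

## 1 Introduction

A *tournament graph* records a match between every two players of a set $V$ of size $n\ge3$. We write $p_{u,v}=1$ if $u$ beats $v$, and $p_{u,v}=0$ otherwise or if $u=v$. An *arc lookup* reveals one of these values. The number of losses of $v$ against a set $X$ is $d_X(v)=\sum_{u\in X}p_{u,v}$. We put $d=d_V$ and denote the sorted values of $d$ by $\ell_1\le\dots\le\ell_n$.

The *ranked top-$k$ problem* asks to print $k$ distinct players with $\ell_1,\dots,\ell_k$ losses, in this order, on a write-only stream. Ties may be broken arbitrarily. Throughout, $\ell$ is an integer with $\max\{k,\ell_k\}\le\ell\le n$, and $\log$ is in base two.

Beretta et al. [3] retrieve the top $k$ players and their scores with $O(\ell n)$ lookups, and prove a matching lower bound for $k=1$. They also find the best player at the same cost in *probabilistic* tournaments, where $p_{u,v}=1-p_{v,u}\in[0,1]$. Their algorithms store a counter for every player. We ask how far this space can be reduced, and at what price in lookups.

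The answer for $S$ bits of memory is governed by

$$\Psi=\sqrt{\ell\,\ln\Big(1+\frac{k^2}{\ell S^2}\Big)}.$$

We always have $\Psi\le k/S$, and $\Psi=\Theta(k/S)$ when $S\ge k/\sqrt\ell$. Below that point $\Psi$ almost stops growing, and it never exceeds $O(\sqrt{\ell\log(2\ell)})$.

#### Our Contributions

- We prove that ranked top-$k$ retrieval with $S\ge\log n$ bits requires $\Omega(\ell n(1+\Psi))$ lookups in the worst case, even for randomized algorithms that know $\ell$. Hence no algorithm retains the $O(\ell n)$ bound of [3] with $\log n\le S=o(k)$.

- For $S\ge C\log^3n$ we give a deterministic algorithm that makes $O(\ell n(\Psi+\log^4n))$ lookups without knowing $\ell$. It matches the lower bound up to a constant factor whenever $\min\{k/S,\sqrt\ell\}\ge\log^4n$, and up to a factor $O(\log^4 n)$ otherwise.

- For probabilistic tournaments with $b$-bit probabilities, $2\log n\le b=O(\log n)$, we prove both bounds with $k/S$ in place of $\Psi$. The two kinds of tournament are therefore polynomially separated in small space.

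For the full ranking, $k=\ell=n$, the number of lookups is as follows, where $\varepsilon>0$ is any constant.

| Memory in bits | Binary | Probabilistic |
|---|---|---|
| $C\log^3n\le S\le n^{1/2-\varepsilon}$ | $\Theta(n^{5/2}\sqrt{\log n})$ | $\Theta(n^3/S)$ |
| $\sqrt n\le S\le n/\log^4n$ | $\Theta(n^3/S)$ | $\Theta(n^3/S)$ |

The order of the output is essential. The unordered top $k$ can be printed with $O(\log n)$ bits and $O(\ell n\log^2n)$ lookups (Section 4.4).

#### Application Scenarios

In pairwise re-ranking, a lookup is an inference of a learned model, and results are delivered best first. The measurements in [3] give $\ell_k\approx k-1$, so $\ell=k$ is a natural case. There, polylogarithmic memory multiplies the worst-case number of inferences by about $\sqrt k$ if the model's outputs are rounded, and by about $k$ if they are not. These statements are asymptotic, and we make no claim about short candidate lists.

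Section 2 reviews earlier work. Section 3 proves the lower bound, and Section 4 gives the algorithm. Section 5 treats probabilistic tournaments and full rankings, and Section 6 concludes.

## 2 Related Work

Two lines of research meet in this problem. The first counts lookups and places no limit on memory. Balasubramanian et al. [1] showed that finding a vertex of prescribed out-degree $j\le(n-1)/2$ takes $\Theta((j+1)n)$ lookups. Gutin et al. [8] showed that finding a vertex of maximum out-degree takes $\binom n2-O(n)$. Beretta et al. [3] gave the parameterized bounds described above. Our hard tournaments adapt their reduction from a problem on matrix rows.

The second line concerns sorting from read-only memory. Borodin and Cook [4] proved a general time–space tradeoff by cutting a computation into short stages and taking a union bound over memory states. Beame [2] obtained the optimal product $\Omega(n^2)$. Pagter and Rauhe [12] matched it for $\log n\le S\le n/\log n$, and Darwish et al. [6] simplified their priority queue. We use both the stage method and that queue. Our measure of progress exploits outputs that assert the absence of something, as do lower bounds for listing the elements missing from an array [11, 13].

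Our algorithm also uses several standard tools. These are sampling by repeated halving [5], conditional expectations over a pairwise independent space [10], reweighting as in boosting [7], and neighborhood doubling as in leader election [9].

#### Advancements over Previous Work

An optimal sorter that spends $n$ lookups per score ranks a tournament with $O(n^3/S)$ lookups for $\log n\le S\le n/\log n$. To our knowledge this was the best upper bound, and $\Omega(n^2)$ the best lower bound. We improve the lower bound for $\log n\le S=o(n)$ and the upper bound for $C\log^3n\le S=o(\sqrt n)$. The second improvement shows that the tradeoff cannot be obtained by multiplying the sorting bound by the cost of a score.

## 3 Lower Bounds

We use the model of layered branching programs. Between lookups, an algorithm retains only an $S$-bit state. Its actions may depend arbitrarily on this state, the answer just received, the number of lookups made so far, and a random string of unlimited length. It cannot read its own output.

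**Theorem 3.1.** *Let $1\le k\le\ell\le n$ and $S\ge\log n$. Suppose that, on every $n$-player tournament with $\ell_k\le\ell$, an algorithm with $S$ bits makes at most $Q$ lookups and solves the ranked top-$k$ problem with probability at least $1/2$. Then $Q=\Omega(\ell n(1+\Psi))$.*

The proof creates $\Omega(\Psi)$ groups of tied players. An algorithm must finish printing one group before it starts the next. We show that any run of $o(\ell n)$ lookups overlooks a member of the group, whichever memory state it starts from.

### 3.1 Reduction from a Matrix Problem

For $\ell\ge12$, let $r$ be the largest odd integer not exceeding $\ell/4$, and let $N=n-2r$. Then $r\ge3$, $r=\Theta(\ell)$, and $N\ge n/2\ge2r$.

Let $M\in[0,1]^{r\times N}$ have row sums at most $r/2$. We build a tournament on players $c_1,\dots,c_r,o_1,\dots,o_{n-r}$:

- the players $c_i$ form a regular tournament, and each beats $o_1,\dots,o_r$;
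- $o_i$ beats $o_j$ for $i<j$;
- $p_{o_{r+j},c_i}=M_{ij}$.

The tournament is binary if $M$ is, and a lookup probes at most one entry of $M$. We have

$$d(c_i)=\frac{r-1}{2}+\sum_jM_{ij}<r,\qquad r\le d(o_i)\le r+i-1.$$

Thus $\ell_k\le\max\{r,k-1\}\le\ell$. A correct output begins with the players $c_i$ of the $\min\{k,r\}$ lightest rows, in order of row sum.

We first recover the $\Omega(\ell n)$ bound of [3] on our class of inputs.

**Lemma 3.2.** *Under the hypotheses of Theorem 3.1, $Q=\Omega(\ell n)$.*

*Proof.* If $\ell<12$, take a uniformly random transitive tournament, which has $\ell_k=k-1$. At most $2Q+1$ players are looked up or printed first. By symmetry, the best player is among them with probability at most $(2Q+1)/n$. Hence $Q=\Omega(n)$.

Otherwise, let each row of $M$ contain a single $1$ in an independent uniform position. Let $M^i$ be $M$ with row $i$ set to zero, so that $c_i$ must be printed first. The runs on $M$ and $M^i$ coincide unless the former finds the $1$ in row $i$.

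At most $2Q/N$ rows receive more than $N/2$ distinct probes. Each of the first $\lfloor N/2\rfloor$ probes in a row finds its $1$ with conditional probability at most $2/N$. So the run on $M$ finds at most $4Q/N$ ones in expectation. Summing the success probabilities over $i$ gives $r/2\le1+4Q/N$, whence $Q\ge rN/24$. ∎

Since $\Psi\le k/S\le\ell$, this proves Theorem 3.1 for $\ell<2000$. From now on we assume $\ell\ge2000$ and set

$$k'=\min\{k,\lfloor r/4\rfloor\}\ge k/20.$$

### 3.2 Memory-Dependent Lower Bound

**Definition 3.3.** Let $L\ge1$ and $0<\beta\le1$. An *$(L,\beta)$-family* consists of finitely supported distributions $P_0,\dots,P_L$ on $[0,1]^N$, each invariant under permutations of the coordinates, with two properties.

1. Every row drawn from $P_x$ has sum $w_x$, where $r/2\ge w_0>w_1>\dots>w_L$.
2. Write $P_x(y)$ for the probability that a row starts with the sequence $y$. Call $y$ *ambiguous* if $P_x(y)\ge\beta P_0(y)$ for every $x$. With probability at least $0.9$ under $P_0$, all prefixes of length at most $N/2$ are ambiguous.

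Given a family, let $\pi=k'/(8rL)$, so that $L\pi\le1/32$. We draw the rows of $M$ independently. A row gets each *type* $x\in\{1,\dots,L\}$ with probability $\pi$, and type $0$ otherwise. It is then drawn from the distribution of its type.

**Lemma 3.4.** *Fix $x\ge1$ and a decision tree of depth at most $rN/8$ on the entries of $M$. Suppose each leaf names at most $r/4$ rows. The probability that all rows of type $x$ are named is at most $2\exp(-\beta k'/(64L))$.*

We first derive the tradeoff from this lemma and prove the lemma afterwards.

**Lemma 3.5.** *Suppose that an $(L,\beta)$-family satisfies $\beta k'\ge320LS$, where $S\ge\log n$. An algorithm with $S$ bits that succeeds with probability at least $1/2$ on the resulting tournaments makes more than $L\lfloor rN/8\rfloor$ lookups in the worst case.*

*Proof.* Suppose not. Fix a random string for which the algorithm succeeds with probability at least $1/2$ over $M$. Divide the computation into at most $L$ stages of at most $\lfloor rN/8\rfloor$ lookups each.

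A stage number and a starting state determine a decision tree. Let this tree name the rows that occur among the first $k'$ players it prints. There are at most $L2^S$ trees, and $L\le n\le2^S$. By Lemma 3.4, the probability that some tree names all rows of some nonzero type is at most

$$L^2\,2^S\cdot2e^{-5S}\le2(8e^{-5})^S<1/8.$$

The expected number of rows of nonzero type is $k'/8$, so this number exceeds $k'$ with probability at most $1/8$.

Hence there is an input on which the algorithm is correct and neither event occurs. Every nonzero type is present in it, since otherwise any tree would name all rows of that type. The $L$ nonzero types therefore occupy disjoint contiguous blocks within the first $k'$ output positions. No block is printed within a single stage, because the tree of that stage would name it. The stage number thus increases inside each block, which requires $L+1$ stages. This is a contradiction. ∎

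*Proof of Lemma 3.4.* The *view* of a row is the sequence of answers to the distinct probes made in it. Let $Z$ be the set of rows of type $0$ or $x$. Call a row *open* if it lies in $Z$, is not named, and has an ambiguous view.

We first show that many rows are open. Give each row a list drawn from the distribution of its type, and answer its $t$-th distinct probe with the $t$-th entry of the list. By permutation invariance, this leaves the joint law of the types and the leaf unchanged.

Each row independently, with probability at least $\frac{31}{32}\cdot0.9>0.87$, has type $0$ and a list whose prefixes up to length $N/2$ are all ambiguous. By Hoeffding's inequality there are at least $3r/4$ such rows, except with probability $e^{-r/40}$. At most $r/4$ rows are named, and at most $r/4$ receive more than $N/2$ probes. So at least $r/4$ rows are open, except with probability $e^{-r/40}$.

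Now condition on the leaf and on $Z$, which together determine the open rows. This is an intersection of events that each concern one row, so the rows remain independent. An open row with view $y$ has type $x$ with probability

$$\frac{\pi P_x(y)}{\pi P_x(y)+(1-L\pi)P_0(y)}\ge\frac{\pi\beta}{\pi\beta+1}\ge\frac{\pi\beta}{2}.$$

If at least $r/4$ rows are open, the probability that none has type $x$ is at most $e^{-\pi\beta r/8}=e^{-\beta k'/(64L)}$. Since $k'\le r/4$, this quantity also bounds $e^{-r/40}$. ∎

### 3.3 Hard Rows

Let $w=(r-1)/2\ge\ell/10$, and let $P_x$ be uniform on the binary rows with exactly $w-x$ ones.

**Lemma 3.6.** *If $L\ge1$ and $5\sqrt w+2L\le w/2$, then $P_0,\dots,P_L$ is an $(L,\beta)$-family with $\beta=\exp(-10-18L^2/w)$.*

*Proof.* Only property 2 needs an argument. Draw a row from $P_0$, and let $h_t$ count the ones among its first $t$ entries. The remaining density $(w-h_t)/(N-t)$ is a martingale starting at $w/N$. At $t=\lfloor N/2\rfloor$ we have $\operatorname{Var}h_t\le w/2$, so the martingale has variance at most $2w/N^2$. Put $D=5\sqrt w$. By Kolmogorov's maximal inequality for martingales, with probability at least $1-2w/D^2=0.92$,

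$$\frac{w-h_t}{N-t}\ge\frac{w-D}{N}\qquad\text{for all }t\le N/2.\tag{1}$$

Consider a prefix $y$ of length $t\le N/2$ that has $h$ ones and satisfies (1). Put $R=N-t\ge N/2$ and $z=w-D-2L\ge w/2$. A uniform row with $j$ ones starts with $y$ with probability $\binom R{j-h}/\binom Nj$. For $w-L<j\le w$ we have

$$j-h-1\ge w-h-L\ge Rz/N.$$

Replacing $j$ by $j-1$ therefore multiplies the probability of $y$ by

$$\frac{j-h}{R-(j-h-1)}\cdot\frac{N-j+1}{j}\ \ge\ \frac z{N-z}\cdot\frac{N-w}w\ \ge\ \Big(\frac zw\Big)^2.$$

The last step uses $z(N-z)\le w(N-w)$, which holds because $z\le w\le N/2$. As $1-a\ge e^{-2a}$ on $[0,1/2]$, every $x\le L$ satisfies

$$\frac{P_x(y)}{P_0(y)}\ge\Big(\frac zw\Big)^{2L}\ge\exp\Big(-\frac{20L}{\sqrt w}-\frac{8L^2}w\Big)\ge\beta,$$

where we used $20a\le10+10a^2$. ∎

*Proof of Theorem 3.1.* Let $\eta=e^{-10}/6400$, $L=\lfloor\eta\Psi\rfloor$ and $\rho=k^2/(\ell S^2)$. If $L=0$, Lemma 3.2 suffices. Otherwise Lemma 3.6 applies, since $w\ge200$ and $L\le\eta\ell\le10\eta w$.

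We have $18L^2/w\le180\eta^2\ln(1+\rho)\le\frac14\ln(1+\rho)$. The inequality $\ln(1+\rho)\le\rho/\sqrt{1+\rho}$ then gives

$$\frac L\beta\le e^{10}\eta\sqrt{\ell\ln(1+\rho)}\,(1+\rho)^{1/4}\le e^{10}\eta\sqrt{\ell\rho}=\frac{k}{6400\,S}\le\frac{k'}{320\,S}.$$

By Lemma 3.5, $Q>L\lfloor rN/8\rfloor=\Omega(\ell n(1+\Psi))$. ∎

## 4 Deterministic Algorithm

**Theorem 4.1.** *There is a constant $C$ such that, for every $S\ge C\log^3n$, a deterministic algorithm solves the ranked top-$k$ problem on binary tournaments with $S$ bits and $O(\ell n(\Psi+\log^4n))$ lookups. The algorithm does not know $\ell$.*

Since $\Psi$ increases with $\ell$, we may take $\ell=\max\{k,\lceil\ell_k\rceil\}$. It suffices to use $O(S+\log^3n)$ bits, because dividing $S$ by a constant changes $\Psi$ by at most that factor.

### 4.1 Algorithm Description

For each score $s$, the algorithm searches for the players with exactly $s$ losses. It tests each player on larger and larger samples of opponents, and stops once the estimated score is too far from $s$. The samples are tailored to the input beforehand. The few top players on which they fail are handled by a priority queue.

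Add dummy players, which lose to all real players, until $n=2^m$. Identify $V$ with $\mathbb F_2^m$. The *key* of $v$ is $(d(v),v)$, ordered lexicographically, and $K$ is the set of the $k$ players with smallest keys.

Let $J$ be the largest integer with $2^J\le\max\{1,\ell/25\}$. Then $\ell/50<2^J\le\ell$ and $J<m$. A *chain* is a sequence $a_1,\dots,a_J\in\mathbb F_2^m$ in which the first nonzero coordinate of $a_j$ is the $j$-th. For $0\le j\le J$ it defines

$$H_j=\{x:a_1\cdot x=\dots=a_j\cdot x=0\},\qquad d_j(v)=d_{v+H_j}(v),\qquad e_j(v)=2^jd_j(v)-d(v).$$

A coset of $H_j$ has $n/2^j$ elements, indexed by their last $m-j$ coordinates. Thus $2^jd_j(v)$ estimates $d(v)$ from at most $n/2^j$ lookups, with error $e_j(v)$. Set

$$G=\lfloor\log k\rfloor+1,\qquad g=\max\Big\{1,\Big\lceil\log\frac{k}{S\sqrt\ell}\Big\rceil\Big\}\le G,$$

$$j_0=\lceil\log g\rceil,\qquad\Delta_j=30(j-j_0+1)\sqrt{\ell2^j}.$$

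A chain is *faithful* to $v$ if $d_J(v)\le400$ and $|e_j(v)|\le\Delta_j$ for all $j_0\le j\le J$. Given $G$ chains, a player $v\in K$ is *$c$-exceptional* if at least half of the first $c$ chains are unfaithful to it.

One pass over the arcs of $v$ computes its key and all its values $d_j(v)$ for all chains, using $O(\log^3n)$ bits. We call this *reading* $v$. It costs at most $n$ lookups.

The algorithm rests on three lemmas, proved in Section 4.4.

**Lemma 4.2.** *With $O(\ell n\log^4n)$ lookups and $O(\log^3n)$ bits, one can compute $\ell$, the largest key in $K$, and $G$ chains such that, for every $1\le c\le G$, at most $k2^{-c}$ players are $c$-exceptional.*

**Lemma 4.3.** *After this preprocessing, a fixed set $F\supseteq K$ of $O(\ell)$ players can be listed in index order with $O(n\log^2n)$ lookups and $O(\log^3n)$ bits.*

**Lemma 4.4.** *After this preprocessing, let $U\subseteq K$ be a set whose membership is decided by reading a player. Its members can be generated one at a time in key order, with $O(S+\log^3n)$ bits and $O(\ell n(|U|/S+\log^3n))$ lookups in total.*

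Let $\tilde d_j(v)$ be the lower median of the estimates $2^jd_j(v)$ over the first $g$ chains.

**Algorithm 1.**

1. Run the preprocessing of Lemma 4.2.
2. If $k\le S\sqrt\ell$ or $j_0>J$, print $K$ using Lemma 4.4 and stop.
3. Let $U$ be the set of $g$-exceptional players. Start the generator of Lemma 4.4 on $U$, always holding its next key in memory.
4. For $s=0,1,\dots,\ell$:
   - Print the members of $U$ with $s$ losses.
   - List $F$. For each $v\in F$:
     - For $j=J,J-1,\dots,j_0$, compute $\tilde d_j(v)$. If $|\tilde d_j(v)-s|>\Delta_j$, move on to the next $v$.
     - Read $v$. Print it if $v\in K\setminus U$ and $d(v)=s$.

### 4.2 Correctness

Step 2 is correct by Lemma 4.4. In Step 4, iteration $s$ prints only members of $K$ with $s$ losses, each at most once, and it prints all those in $U$.

Let $v\in K\setminus U$. More than half of the first $g$ chains are faithful to $v$, so $|\tilde d_j(v)-d(v)|\le\Delta_j$ for $j_0\le j\le J$. Since $v\in F$, it passes every test in iteration $s=d(v)\le\ell$ and is printed.

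### 4.3 Complexity

If the algorithm stops at Step 2, that step costs $O(\ell n(k/S+\log^3n))$. When $k\le S\sqrt\ell$, we have $k/S=O(\Psi)$. When $j_0>J$, we have $\ell/50<2^{j_0}<2(\log\ell+1)$, so $k\le\ell=O(1)$. Either way the claimed bound holds.

Otherwise $k>S\sqrt\ell$. Then $g\le\log(1+k^2/(\ell S^2))$, so $\sqrt{\ell g}=O(\Psi)$. Moreover $|U|\le k2^{-g}\le S\sqrt\ell$, so the generator costs $O(\ell n(\sqrt\ell+\log^3n))$. The listings of $F$ cost $O(\ell n\log^2n)$.

Now fix $v\in F$ and sum its cost over all iterations. Computing $\tilde d_J(v)$ costs $(\ell+1)gn/2^J=O(gn)$ in total. The value $\tilde d_j(v)$ does not depend on $s$. Hence $v$ passes level $j$ in at most $2\Delta_j+1$ iterations, *whether or not its estimates are accurate*.

Passing level $j$ triggers one more operation, of cost at most $2gn/2^j$. For $j>j_0$ this is the next median. For $j=j_0$ it is the reading of $v$, and $n\le2gn/2^{j_0}$. These operations cost at most

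$$\sum_{j=j_0}^J(2\Delta_j+1)\frac{2gn}{2^j}=O\Big(gn\sqrt\ell\sum_{j\ge j_0}(j-j_0+1)2^{-j/2}\Big)=O\big(n\sqrt{\ell g}\big).$$

Summing over the $O(\ell)$ members of $F$ and adding the preprocessing gives $O(\ell n(\Psi+\log^4n))$ lookups. The memory is $O(S+\log^3n)$ bits. This proves Theorem 4.1, given the three lemmas.

### 4.4 Implementation Details

The following proofs use only that the $p_{u,v}$ are $O(\log n)$-bit numbers in $[0,1]$ with $p_{u,v}+p_{v,u}=1$ for $u\ne v$. We begin with a small-space use of the counting argument behind the elimination step of [3].

**Lemma 4.5.** *Let $t\ge1$, and let $X$ be an indexed set of players whose size is a power of two. At most $2t+1$ players $v\in X$ have $d_X(v)\le t$. This condition can be tested with $O(\log n)$ bits, at a cost that sums to $O(t|X|\log n)$ lookups over all $v\in X$.*

*Proof.* If $s$ players satisfy the condition, their mutual matches give $\binom s2\le st$. So $s\le2t+1$.

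To test $v$, count its losses within its aligned block of size $2,4,\dots,|X|$ in turn, and reject once a count exceeds $t$. By the first claim, at most $2t+1$ players of each block of size $2^{i-1}$ proceed to size $2^i$. Each size therefore costs at most $2(2t+1)|X|$ lookups over all players. ∎

*Proof of Lemma 4.2.*

**Locating $K$.** Apply Lemma 4.5 to $V$ with $t=k,2k,4k,\dots$ until at least $k$ players pass. The final $t$ is at most $2\ell$. A *sweep* tests every player at this threshold and spends $O(n)$ further lookups on each one that passes. It costs $O(\ell n\log n)$.

Binary search with $O(\log n)$ sweeps finds the $k$-th smallest key, and hence $\ell$. Later sweeps can then recognize the members of $K$. In particular, $K$ can be printed unordered with $O(\log n)$ bits and $O(\ell n\log^2n)$ lookups.

**Building one chain.** Suppose the players of $K$ have positive integer weights of $O(\log n)$ bits, each obtained by reading the player. Let $\mu$ be the proportional probability distribution, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. We construct a chain with

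$$\|e_j\|\le5\sqrt{\ell2^j}\quad\text{and}\quad\|e_j\|\le\ell\qquad(0\le j\le J).\tag{2}$$

Both hold for $j=0$, since $e_0=0$. For $1\le j\le J$, the first bound implies the second because $2^j\le\ell/25$.

Suppose $a_1,\dots,a_j$ are chosen and $j<J$. Let $f_v(x)=p_{v+x,v}$ for $x\in H_j$ and $f_v(x)=0$ elsewhere. Put $\phi_a(v)=\sum_xf_v(x)(-1)^{a\cdot x}$. The choice $a_{j+1}=a$ gives $\phi_a=2d_{j+1}-d_j$, so

$$e_{j+1}=e_j+2^j\phi_a.$$

If the first $i$ coordinates of $a$ are fixed to $a'$ and the rest are uniform, orthogonality of characters gives

$$\mathbb E_a\,\phi_a(v)^2=\sum_{y\in\mathbb F_2^{m-i}}\Big(\sum_{x\in\mathbb F_2^i}f_v(x,y)(-1)^{a'\cdot x}\Big)^2.\tag{3}$$

The right side can be evaluated with $n$ lookups and a constant number of counters. Its weighted sum over $K$ therefore takes one sweep.

For $i=j$ and $a'=0$, each inner sum has at most one nonzero term. So (3) equals $\sum_xf_v(x)^2\le d_j(v)$. Fixing coordinate $j+1$ to $1$ at most doubles this expectation. Fix the remaining coordinates one at a time, always choosing the value with the smaller weighted sum of (3). The resulting vector $a$ satisfies

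$$\|\phi_a\|^2\le2\,\mathbb E_\mu d_j\le2^{1-j}(\ell+\|e_j\|)\le2^{2-j}\ell.$$

By the triangle inequality, $\|e_{j+1}\|\le7\sqrt{\ell2^j}\le5\sqrt{\ell2^{j+1}}$. This proves (2) with $O(\log^2n)$ sweeps.

If $v\in K$ and $d_J(v)>400$, then $e_J(v)>400\cdot2^J-\ell>7\ell$. By (2) and Markov's inequality applied to $e_j^2$, the chain is unfaithful to a set of $\mu$-measure at most

$$\frac1{49}+\sum_{i\ge1}\frac{25}{900\,i^2}<\frac1{15}.$$

**Reweighting.** Build $G$ chains in succession. Give $v$ weight $16^i$ when $i$ earlier chains are unfaithful to it. These weights are at most $16k^4$ and are obtained by reading $v$. Each chain at most doubles the total weight, so after $c$ chains the total is at most $k2^c$. A $c$-exceptional player then has weight at least $4^c$, so there are at most $k2^{-c}$ such players.

Altogether we use $O(\log^3n)$ sweeps and store $GJ$ vectors of $m$ bits. ∎

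*Proof of Lemma 4.3.* Let $F$ consist of the players with $d_J(v)\le400$ for more than half of the $G$ chains. Since $k2^{-G}<1$, no player is $G$-exceptional, so $K\subseteq F$.

Apply Lemma 4.5 to the cosets of $H_J$. For each chain, at most $801\cdot2^J\le801\ell$ players satisfy the condition, so $|F|\le1602\ell$. To list $F$, run the $G$ tests on each player in turn. The total cost is $O(Gn\log n)$. ∎

*Proof of Lemma 4.4.* We use the navigation structure of [6, 12], and include its analysis because our access costs differ. Regard $F$ as an array, padded with empty slots to a length $A=O(\ell)$ that is a power of two. The array is not stored. We scan an interval of $z$ slots by listing $F$ and reading the players in the interval, at cost $O(n\log^2n+zn)$.

We store the last key generated. A member of $U$ is *pending* if its key is larger, and initially all members are pending.

Let $B$ be the largest power of two not exceeding $\min\{S,A\}$. Place a complete binary tree with $B$ leaves over the array, so that a node of height $h$ covers $2^hA/B$ slots. One bit of the node records whether it covers a pending player. Another $2h$ bits identify an aligned interval of $\max\{1,A/(2^hB)\}$ slots containing the smallest such player. The tree takes $\sum_h(2h+1)B/2^h=O(S)$ bits.

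A leaf is computed by scanning its slots, and an internal node by scanning the intervals recorded at its children. Initialization scans $O(B)$ intervals of total length $O(A)$, at cost $O(\ell n\log^2n)$.

To generate a player, scan the root's interval, and then recompute the path from that player's leaf to the root. This scans $O(\log n)$ intervals of total length $O(\ell/S+\log n)$, at cost $O(n\ell/S+n\log^3n)$. Multiplying by $|U|\le\ell$ completes the proof. ∎

## 5 Generalizations of the Problem

### 5.1 Probabilistic Version

Now let $p_{u,v}$ be the probability that $u$ beats $v$, so that $d(v)$ is the expected number of losses. Probabilities are multiples of $2^{-b}$, where $2\log n\le b=O(\log n)$. Step 4 of Algorithm 1 relied on there being only $\ell+1$ relevant scores. The next theorem shows that its saving is impossible here.

**Theorem 5.1.** *For probabilistic tournaments, Theorems 3.1 and 4.1 hold with $k/S$ in place of $\Psi$.*

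*Proof.* For the upper bound, apply Lemma 4.2 and then Lemma 4.4 with $U=K$.

For the lower bound, Lemma 3.2 suffices if $\ell<2000$. Otherwise let $L=\lfloor k'/(640S)\rfloor$. If $L=0$, Lemma 3.2 again suffices.

For $L\ge1$, let $P_0$ be concentrated on the row whose entries all equal $L2^{-b}$. Let $P_x$ lower one uniformly chosen entry of this row by $x2^{-b}$. The row sums decrease strictly with $x$ and are at most $NL2^{-b}\le1$. The unmodified prefix of length $t\le N/2$ has probability $1-t/N\ge1/2$ under each $P_x$ with $x\ge1$. We thus have an $(L,1/2)$-family, and Lemma 3.5 gives $Q=\Omega(LrN)=\Omega(\ell nk/S)$. ∎

### 5.2 Full Ranking

For $k=\ell=n$ there is no restriction on the tournament. When $S\le n/\log^4n$, the term $\log^4n$ in the upper bounds is absorbed, and the bounds meet.

**Corollary 5.2.** *Let $C\log^3n\le S\le n/\log^4n$. With $S$ bits, the worst-case number of lookups needed to print all players in ranked order is*

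$$\Theta\Big(n^{5/2}\sqrt{\ln(1+n/S^2)}\Big)$$

*for binary tournaments and $\Theta(n^3/S)$ for probabilistic tournaments. This holds both for deterministic algorithms and for randomized algorithms with success probability at least $1/2$.*

## 6 Conclusion

For ranked output and $S\ge\log n$, the $O(\ell n)$ lookup bound of Beretta et al. requires $S=\Omega(k)$ bits. Conversely, $O(k+\log^3n)$ bits attain it up to a polylogarithmic factor. With less memory the cost grows as $k/S$. For binary tournaments this growth almost stops at $S=k/\sqrt\ell$, while for probabilistic tournaments it continues.

Our bounds do not match when $\Psi=o(\log^4n)$, and Theorem 4.1 does not cover $S<C\log^3n$. In particular, we leave open whether a single champion can be found deterministically with $O(\ell n)$ lookups and $O(\log n)$ bits.

## References

[1] R. Balasubramanian, V. Raman, and G. Srinivasaragavan. Finding scores in tournaments. *J. Algorithms*, 1997.

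[2] P. Beame. A general sequential time-space tradeoff for finding unique elements. *SIAM J. Comput.*, 1991.

[3] L. Beretta, F. M. Nardini, R. Trani, and R. Venturini. An optimal algorithm for finding champions in tournament graphs. arXiv:2111.13621.

[4] A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*, 1982.

[5] B. Chazelle. *The Discrepancy Method*. Cambridge University Press, 2000.

[6] O. Darwish, A. Elmasry, and J. Katajainen. Memory-adjustable navigation piles with applications to sorting and convex hulls. arXiv:1510.07185.

[7] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.

[8] G. Gutin, G. B. Mertzios, and F. Reidl. Searching for maximum out-degree vertices in tournaments. arXiv:1801.04702.

[9] D. S. Hirschberg and J. B. Sinclair. Decentralized extrema-finding in circular configurations of processors. *Commun. ACM*, 1980.

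[10] M. Luby. Removing randomness in parallel computation without a processor penalty. *J. Comput. Syst. Sci.*, 1993.

[11] D. M. McKay and R. R. Williams. Quadratic time-space lower bounds for computing natural functions with a random oracle. *ITCS*, 2019.

[12] J. Pagter and T. Rauhe. Optimal time-space trade-offs for sorting. *FOCS*, 1998.

[13] H. Yu and W. Zhan. Randomized vs. deterministic separation in time-space tradeoffs of multi-output functions. arXiv:2306.15817.
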